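# Sharp Convergence Rates for Gradient-based Discrete Sampling with Cyclical Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based discrete samplers are run with cyclical step sizes so that they can leave local modes. The existing guarantee for this method covers only concave energies and small steps. Its rate is $e^{-\Omega(MD^2)}$, where $M$ is the smoothness constant and $D$ is the diameter of the domain. We determine the correct dependence on $D$ in three settings. (1) Under the same assumptions, one locally balanced step per cycle gives a rate that does not depend on $D$. (2) For smooth multimodal energies on $\{0,\dots,N\}^d$ whose gradient points inward at the boundary, the optimal worst-case logarithm of the mixing time has order $MdN$. (3) If the modes are also nondegenerate, it has order $MdN^{2/3}$. Cyclical schedules attain both orders and no schedule does better, whereas every constant step size requires order $MdN^2$.

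## 1 Introduction

Gradient-based samplers for discrete distributions explore a single mode well but rarely leave it. Pynadath et al. (2024) addressed this with the Automatic Cyclical Sampler (ACS), which cycles through step sizes $\alpha_1,\dots,\alpha_s$ and balancing parameters $\beta_1,\dots,\beta_s$. Their main result (Theorem 5.5 there) assumes an $M$-smooth, $m$-strongly concave energy $U$ and $\alpha_i\beta_iM<1$ for all $i$. It bounds the total variation error after $n$ cycles by $(1-\epsilon_0)^n$, where

$$\epsilon_0=\exp\Big\{-\Big(\frac1{2\alpha_s}+\beta_sM-\frac{\beta_sm}2\Big)D^2-g_0D\Big\},\qquad g_0=\min_{x\in\Theta}\|\nabla U(x)\|.\tag{1}$$

This rate is exponentially small in $D^2$. Its hypotheses exclude energies with several peaks, and they exclude the large steps meant to connect those peaks. It also depends on the last step alone, so it shows no benefit from cycling. Our contributions are the following.

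- Under the assumptions of (1), with the choice $\beta_s=1/2$ that ACS always makes, we prove a rate free of both $D$ and $g_0$ (Theorem 5.6).
- We remove concavity and allow large steps. The exponent $D^2$ becomes $D$ for confining energies (Theorem 5.8) and $D^{2/3}$ for nondegenerate modes (Theorem 5.9). The intermediate steps of the cycle are arbitrary.
- We prove matching lower bounds (Theorem 5.10). To our knowledge, these give the first proof that cycling is exponentially faster than every constant step size for this sampler.

| Energies on $\{0,\dots,N\}^d$ | Best schedule with all $\alpha_i\beta_iM\le1$ | Best constant $(\alpha,\beta)$ | Best cyclical schedule |
|---|---|---|---|
| Smooth and confining | $MdN^2$ | $MdN^2$ | $MdN$ |
| Also with nondegenerate modes | $MdN^2$ | $MdN^2$ | $MdN^{2/3}$ |

*Table 1: Worst-case logarithm of the mixing time. Each entry is both an upper and a lower bound up to constant factors (Corollary 5.11).*

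## 2 Related Work

**Gradient-based Discrete Sampling.** ACS builds on informed proposals (Zanella, 2020), their gradient approximation (Grathwohl et al., 2021), and the discrete Metropolis-adjusted Langevin algorithm, DMALA (Zhang et al., 2022). The closest successor of (1) that we know is due to Li and Zhang (2026). They drop concavity and obtain the rate $\exp\{-D^2/(2\alpha)-\frac32D(g_0+MD)\}$ for DMALA, which is again exponential in $D^2$. Bach and Saremi (2025) and Gissler et al. (2026) prove Wasserstein contraction for discrete Langevin samplers on the hypercube under weak-interaction conditions. We make no such condition.

**Sampling on Multimodal Distributions.** Cyclical step sizes for sampling come from Zhang et al. (2020). Wang et al. (2024) show that cycling through tempered targets can fail to sample the target; here every step preserves it. Other discrete samplers add tempered chains (Zheng et al., 2025; Liang et al., 2025) or auxiliary variables (Mohanty and Zhang, 2026). In continuous spaces, Grazzi et al. (2026) and Qin (2026) prove spectral gap bounds for randomized step sizes. Their results concern robustness to tuning and log-concave targets, respectively.

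**Proof Techniques.** Our upper bounds use paths (Diaconis and Stroock, 1991) that stay in level sets (Holley and Stroock, 1988), and treat nonreversibility through the operator norm (Fill, 1991). Our lower bounds use bottlenecks (Levin and Peres, 2017). In the continuous setting, the dichotomy between small and large steps appears in Lee et al. (2021), and periodic perturbations appear in Chewi et al. (2021).

## 3 Preliminaries

### 3.1 Problem Definition

The target is $\pi(x)=e^{U(x)}/Z$ on a finite product $\Theta=\prod_{j=1}^d\Theta_j\subset\mathbb R^d$, where $|\Theta_j|\ge2$ and $U$ is differentiable on $\mathbb R^d$. After rescaling, distinct points of each $\Theta_j$ are at least $1$ apart. Let $K=\mathrm{conv}(\Theta)$, $D=\mathrm{diam}(\Theta)$ and $\Gamma=\max_\Theta\|\nabla U\|$.

A *cell* is a product of closed intervals between consecutive points of the $\Theta_j$. Two points of $\Theta$ are *neighbors* if they share a cell. Let $\delta_j$ be the largest gap in $\Theta_j$, and put $\rho=\frac12(\sum_j\delta_j^2)^{1/2}$. On *the grid* $\{0,\dots,N\}^d$, we have $D^2=dN^2$ and $\rho^2=d/4$.

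### 3.2 The Cyclical Sampler

For $\alpha>0$ and $\beta\in[\frac12,1]$, put $h=\alpha\beta$ and

$$\phi_x(y)=\beta\langle\nabla U(x),y-x\rangle-\frac{\|y-x\|^2}{2\alpha},\qquad c(x)=x+h\nabla U(x).$$

The proposal on $\Theta$ is $Q(x,y)\propto e^{\phi_x(y)}\propto e^{-\|y-c(x)\|^2/(2\alpha)}$. It factorizes as $\prod_jQ^j(x,y_j)$. Bounding its normalizing constant gives, for every $z\in\Theta$,

$$Q(x,y)\ge\frac{e^{-\|y-c(x)\|^2/(2\alpha)}}{|\Theta|},\qquad \frac{e^{\phi_x(y)-\max_\Theta\phi_x}}{|\Theta|}\le Q(x,y)\le e^{\phi_x(y)-\phi_x(z)}.\tag{2}$$

Let $P$ be the Metropolis–Hastings kernel with proposal $Q$. The weight $w(x,y)=\pi(x)P(x,y)$ is symmetric and satisfies

$$w(x,y)\ge\min\{\pi(x)Q(x,y),\ \pi(y)Q(y,x)\},\tag{3}$$

with equality for $x\ne y$.

A *schedule* $(\alpha_i,\beta_i)_{i\le s}$ defines $Q_i,P_i,w_i$ and the cycle kernel $\hat P=P_1\cdots P_s$. We write $\alpha_{\max}=\alpha_{i^*}$ for its largest step. The mixing time $T_{\rm mix}$ is the number of individual steps needed to reach total variation error $1/4$ from every start.

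### 3.3 Convergence Rate

We define the *rate* as $\epsilon=1-\|\hat P\|$, where the operator norm is over mean-zero functions in $L^2(\pi)$. A lower bound on $\epsilon$ gives both a convergence guarantee and an inference guarantee.

**Proposition 3.1.** *For the chain $(X_n)$ with kernel $\hat P$:*

*i. $\|\hat P^n(x,\cdot)-\pi\|_{TV}\le\frac12\pi(x)^{-1/2}(1-\epsilon)^n$. Hence $T_{\rm mix}\le s\lceil\epsilon^{-1}\log(2/\min\pi)\rceil$.*

*ii. For every real $f$, $\sqrt n\big(\frac1n\sum_{t\le n}f(X_t)-\pi f\big)\to N(0,\sigma^2)$ in law, with $\sigma^2\le2\,\mathrm{Var}_\pi(f)/\epsilon$.*

*Proof.* Part i follows from Cauchy–Schwarz. All entries of $\hat P$ are positive, so the chain is uniformly ergodic. The central limit theorem therefore holds with $\sigma^2=\mathrm{Var}_\pi f+2\sum_{t\ge1}\mathrm{Cov}_\pi(f,\hat P^tf)$ (Jones, 2004). The $t$-th covariance is at most $(1-\epsilon)^t\,\mathrm{Var}_\pi f$. ∎

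If $\nabla U$ is $M$-Lipschitz, then $\log(1/\min\pi)\le\log|\Theta|+g_0D+MD^2$. The prefactor in part i thus costs only a polynomial factor in $T_{\rm mix}$.

## 4 How a Cycle Moves Between Modes

### 4.1 Motivating Example: Two Distant Modes

The following heuristic explains the exponent $2/3$. It is not used in the proofs.

Take two modes of curvature $M$ at distance $D$. A large step from $x$ reaches the other mode when $\|\nabla U(x)\|\approx D/\alpha$. Descending to such a point costs $D^2/(M\alpha^2)$ in log-probability. The reverse move needs the opposite gradient at the landing point. The grid provides this only up to an error $M\rho$, which costs $\alpha M^2\rho^2$. The total is smallest at $\alpha\approx(D/\rho)^{2/3}/M$, where it is about $M\rho^{4/3}D^{2/3}$. Steps this large are rejected away from the modes, so small steps are needed too.

### 4.2 A Dirichlet Form for the Whole Cycle

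Let $\mathcal G$ be the graph on $\Theta\times\{0,\dots,s\}$ in which $(x,i-1)$ and $(y,i)$ are joined by an edge of weight $w_i(x,y)$. For mean-zero $f$, put $f_s=f$, $f_{i-1}=P_if_i$, and

$$\mathcal L(f)=\sum_{i=1}^s\sum_{x,y}w_i(x,y)\big(f_i(y)-f_{i-1}(x)\big)^2.$$

**Lemma 4.1.** *Fix a layer $k$ and a number $A\ge1$.*

*i. If $\mathrm{Var}_\pi f_k\le A\,\mathcal L(f)$ for all mean-zero $f$, then $\epsilon\ge1/(4A)$.*

*ii. If each $(x,k)$ is joined to one fixed root vertex by a path with all weights at least $\pi(x)/A$, then $\epsilon\ge1/(4(s+1)|\Theta|^2A)$.*

*Proof.* The $i$-th term of $\mathcal L$ is $\sum_x\pi(x)\mathrm{Var}_{P_i(x,\cdot)}f_i=\|f_i\|^2-\|f_{i-1}\|^2$. Hence $\mathcal L(f)=\|f\|^2-\|\hat Pf\|^2$. Since $\|\hat Pf\|^2\le\mathrm{Var}_\pi f_k$, the hypothesis of part i gives $\|\hat P\|^2\le A/(1+A)$. Thus $\epsilon\ge1/(2+2A)\ge1/(4A)$.

In part ii we may take the paths simple, so each has at most $(s+1)|\Theta|$ edges. Let $b$ be the value of $(y,i)\mapsto f_i(y)$ at the root. Cauchy–Schwarz gives $\pi(x)(f_k(x)-b)^2\le(s+1)|\Theta|A\,\mathcal L(f)$. Sum over $x$ and apply part i. ∎

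## 5 Theoretical Analysis

Each result below states which of the following assumptions it uses.

**Assumption 5.1 (smoothness).** $\nabla U$ is $M$-Lipschitz on $\mathbb R^d$, with $M>0$.

**Assumption 5.2 (concavity).** $U$ is concave on $\mathbb R^d$ and $m$-strongly concave on $K$, with $m>0$.

**Assumption 5.3 (confinement).** For $x\in K$, we have $\partial_jU(x)\ge0$ when $x_j=\min\Theta_j$, and $\partial_jU(x)\le0$ when $x_j=\max\Theta_j$.

**Assumption 5.4 (nondegenerate modes).** There are $m,\lambda>0$ such that each local maximizer $\mu$ of $U$ on $K$ lies in a convex set $B_\mu$ with these properties:

- (a) $U$ is $m$-strongly concave on $B_\mu$;
- (b) $B_\mu+\prod_j[-2\delta_j,2\delta_j]\subset K$;
- (c) $\nabla U(B_\mu)\supset\lambda(K-K)$.

The hypotheses of Pynadath et al. (2024) imply Assumptions 5.1 and 5.2. Assumption 5.4 asks for strong concavity only near the modes and does not restrict the barriers between them. If $B_\mu$ is a closed ball of radius $r$ about $\mu$, then (a) and (b) imply (c) with $\lambda=mr/D$. Indeed, for $\|v\|\le mr$ the outward derivative of $U-\langle v,\cdot\rangle$ on the sphere is nonpositive, so its maximizer on the ball is a critical point.

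**Constant Step Size and Balancing Parameter.** The proof of (1) uses one minorization over all of $\Theta$. We use one for each cell. Put

$$V(\alpha)=\max_{z\in K}\sum_{x\in\Theta}e^{-\|x-z\|^2/(2\alpha)}\le\min\{|\Theta|,\ (1+3\sqrt\alpha)^d\}.$$

The second bound holds because the sum of a nonnegative unimodal function over $1$-separated points is at most its maximum plus its integral.

**Lemma 5.5.** *Let Assumption 5.1 hold and fix $(\alpha,\beta)$. Each cell $C$ has a point $y_C\in\Theta$ such that, for every vertex $x$ of $C$:*

*i. $Q(x,y_C)\ge V(\alpha)^{-1}\exp\{-4\rho^2/\alpha-\alpha M^2\rho^2\}$.*

*ii. If $\alpha\beta M\le1$, then $P(x,y_C)\ge V(\alpha)^{-1}e^{-\Lambda}$, where*

$$\Lambda=\frac{9\rho^2}\alpha+\ell(\alpha\beta\Gamma+3\rho)^2+2(2\beta-1)\Gamma(\alpha\beta\Gamma+3\rho).$$

*Here $\ell=0$ if $U$ is concave on $\mathbb R^d$, and $\ell=M$ otherwise.*

*Proof.* See Appendix A.2. ∎

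We write $\Lambda_k$ for the value of $\Lambda$ at $(\alpha_k,\beta_k)$.

**Theorem 5.6.** *Let Assumptions 5.1 and 5.2 hold, and let $\alpha_k\beta_kM\le1$ for some $k$. Whatever the other steps are,*

$$\epsilon\ge\tfrac18\big(2+12/\sqrt m\big)^{-3d}e^{-M\rho^2-\Lambda_k}.$$

*In particular, if $\beta_k=\frac12$, then*

$$\epsilon\ge\tfrac18\big(2+12/\sqrt m\big)^{-3d}e^{-11\rho^2/\alpha_k}.$$

*Proof.* See Appendix A.3. ∎

On the grid with $\alpha_k=1/M$ and $\beta_k=1/2$, the exponent is $11Md/4$ for every $N$, while the exponent in (1) exceeds $MdN^2/2$. For fixed $d,m,M,g_0$, the bound on the mixing time falls from $e^{\Theta(N^2)}$ cycles to $O(N^2)$ cycles.

On very small domains a global minorization can still be preferable. The following version of it improves (1) for every admissible choice of parameters.

**Proposition 5.7.** *Let Assumptions 5.1 and 5.2 hold, with $\alpha_i\beta_iM\le1$ for all $i$. Then $\|\hat P^n(x,\cdot)-\pi\|_{TV}\le\prod_i(1-\epsilon_i)^n$, where*

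$$\epsilon_i=\exp\Big\{-\Big(\frac1{2\alpha_i}+\frac{(1-\beta_i)M-\beta_im}2\Big)D^2-(1-\beta_i)g_0D\Big\}.$$

*Proof.* See Appendix A.4. ∎

**Cyclical Step Size and Balancing Parameter.** We now drop concavity. Call $a\in\Theta$ a *discrete mode* if no neighbor has larger energy. Let $G$ be the largest value of $\|\nabla U\|$ at a discrete mode.

**Theorem 5.8.** *i. For every differentiable $U$, every schedule and every $k$,*

$$\epsilon\ge\frac1{4(s+1)|\Theta|^3}\exp\Big(-\max\Big\{\frac{4\rho^2}{\alpha_k}+\alpha_k\Gamma^2,\ \ GD+\frac{D^2}{2\alpha_{\max}}\Big\}\Big).$$

*ii. Suppose that Assumptions 5.1 and 5.3 hold, or that $e^U$ is a finite mixture of Gaussians with covariance $I/M$ and centers in $K$. Then $G\le M\rho$ and $\Gamma\le2MD$. On the grid, any schedule with some $\alpha_k=1/(MN)$ and with $\alpha_{\max}\ge N/M$ therefore has*

$$\epsilon\ge\frac{e^{-5MdN}}{4(s+1)|\Theta|^3}.$$

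*Proof.* See Appendix A.5. ∎

Part ii includes Gaussian mixtures like the one that Pynadath et al. (2024) use to motivate ACS.

**Theorem 5.9.** *Let Assumptions 5.1 and 5.4 hold. Let $\alpha_k$ be the smallest step, and suppose that $\alpha_k\beta_kM\le1$ and $\alpha_{\max}\ge\max\{2/\lambda,4/m\}$. Then $\epsilon\ge\frac14e^{-7E}$, where*

$$E=\log(2s|\Theta|^2)+\Lambda_k+4\alpha_{\max}M^2\rho^2+\frac{4D^2}{m\alpha_{\max}^2}.$$

*On the grid, the choice $\beta_k=\frac12$, $\alpha_k=N^{-2/3}/M$ and $\alpha_{\max}=N^{2/3}/M$ gives*

$$E\le\log(2s|\Theta|^2)+12\kappa MdN^{2/3},\qquad\kappa=M/m.$$

*Proof.* See Appendix A.6. ∎

**Optimality.** The next theorem shows that these exponents cannot be lowered and that a constant step cannot attain them.

**Theorem 5.10.** *There are universal constants $c_0,N_0>0$ with the following property. Let $\Theta$ be the grid with $N\ge N_0$, let $M>0$, and put $T_\gamma=c_0|\Theta|^{-2}\exp(c_0MdN^\gamma)$.*

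*i. There is an energy satisfying Assumptions 5.1, 5.3 and 5.4, with $m=M$ and $\lambda=M/8$, for which:*

- *every constant schedule, and every schedule with all $\alpha_i\beta_iM\le256$, has $T_{\rm mix}\ge T_2$;*
- *every schedule has $T_{\rm mix}\ge T_{2/3}$.*

*The same bounds hold for a mixture of two Gaussians with covariance $I/M$ and centers in $K$.*

*ii. For some energy satisfying Assumptions 5.1 and 5.3, every schedule has $T_{\rm mix}\ge T_1$.*

*iii. For some energy satisfying Assumption 5.1, every schedule has $T_{\rm mix}\ge T_2$.*

*iv. For any $N\ge1$ and $M\ge72$, some quadratic energy satisfying Assumptions 5.1 and 5.2 with $m=M/2$ has $T_{\rm mix}\ge\frac14e^{Md/32}$ whenever all $\alpha_i\beta_iM\le1$.*

*Proof.* See Appendix B. ∎

Part iii shows that confinement cannot simply be dropped. Part iv shows that the factor $e^{-O(Md)}$ in Theorem 5.6 is necessary.

**Corollary 5.11.** *Fix $\kappa\ge1$. Consider the energies on the grid that satisfy Assumptions 5.1 and 5.3, and the subclass that also satisfies Assumption 5.4 with $m=M/\kappa$ and $\lambda=m/8$. Suppose that $N$ and $MN^{2/3}/\log N$ exceed a constant depending only on $\kappa$. Then $\inf_{\rm schedule}\sup_U\log T_{\rm mix}$ is given by Table 1, up to factors depending only on $\kappa$.*

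*Proof.* In this range $\log|\Theta|$ is a small multiple of $MdN^{2/3}$, so Theorem 5.10(i, ii) gives the lower bounds. The upper bounds use Proposition 3.1. For the first two columns, apply Theorem 5.8 with $s=1$ and $\alpha_1=1/M$. For the last column, apply Theorems 5.8 and 5.9 with $s=2$. ∎

For wider modes, the separation is between polynomial and exponential time. Fix $d$, take $M=N^{-2/3}$, and use the first energy of Theorem 5.10(i). A cycle with steps $N^{4/3}$ and $1$ and with $\beta=1/2$ mixes in $N^{O(d)}$ steps. Every constant schedule needs $\exp(\Omega(N^{4/3}))$ steps.

## 6 Conclusion and Limitations

The exponent $D^2$ in the known analysis of ACS disappears for concave energies. For the multimodal classes studied here, it is the true cost of a constant step, and cycling reduces it to exactly $D$ or $D^{2/3}$.

Our results have several limitations. The rates remain exponential in $d$, and on binary domains the order of the exponent does not improve; Theorem 5.10(iv) shows this is unavoidable for the schedules covered by (1). The multimodal upper bounds exceed $|\Theta|$, so they describe this sampler and not the complexity of sampling itself. The lower bounds use $\beta\ge1/2$ and worst-case starts. For the two-component Gaussian mixture, we only place the optimal exponent in $[2/3,1]$. Finally, we analyze fixed schedules and do not show that the tuning procedure of ACS finds the optimal ones.

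## Appendix A: Proofs of the Upper Bounds

### A.1 A Rounding Lemma

**Lemma A.1.** *Under Assumption 5.1, each $z\in K$ has a point $[z]\in\Theta$ that lies in every cell containing $z$ and satisfies $U([z])\ge U(z)-M\rho^2/2$. If $S\subset K$ is connected, then $[S]=\{[z]:z\in S\}$ is connected under the neighbor relation.*

*Proof.* Round each $z_j\notin\Theta_j$ at random to one of the two adjacent points of $\Theta_j$, preserving the mean. The result $Y$ lies in every cell containing $z$, and $\mathbb E\|Y-z\|^2\le\rho^2$. Smoothness gives $\mathbb EU(Y)\ge U(z)-M\rho^2/2$, so some outcome qualifies.

Every $z'\in K$ close enough to $z$ lies in a cell containing $z$, so $[z']$ and $[z]$ share a cell. The component of $[z]$ in $[S]$ is therefore locally constant on $S$, and hence constant. ∎

Note that $\|[z]-z\|\le2\rho$, and that $[x]=x$ for $x\in\Theta$.

### A.2 Proof of Lemma 5.5

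Let $\Pi$ be the projection onto $K$. For $c\in\mathbb R^d$ put $\nu=c-\Pi c$, so that $\langle\nu,y-\Pi c\rangle\le0$ for all $y\in K$. Define

$$J(c,y)=\tfrac12\|y-c\|^2-\tfrac12\|\nu\|^2=\tfrac12\|y-\Pi c\|^2-\langle\nu,y-\Pi c\rangle.$$

We have $Q(x,y)\propto e^{-J(c(x),y)/\alpha}$ and $J(c,y)\ge\frac12\|y-\Pi c\|^2$. Therefore

$$Q(x,y)\ge V(\alpha)^{-1}e^{-J(c(x),y)/\alpha}.\tag{4}$$

For any $c'\in\mathbb R^d$,

$$\tfrac12\|c'-\Pi c'\|^2\ge\langle\nu,c'-\Pi c'\rangle-\tfrac12\|\nu\|^2\ge\langle\nu,c'-\Pi c\rangle-\tfrac12\|\nu\|^2.$$

Subtracting from $\frac12\|y-c'\|^2$ gives

$$J(c',y)\le\tfrac12\|c'-\nu-y\|^2+\langle\nu,\Pi c-y\rangle.\tag{5}$$

**The forward move.** Let $\xi$ be the center of $C$, and take $c=c(\xi)$. Let $y=y_C$ be a point of $\Theta$ nearest to $\Pi c$, so that $\|y-\Pi c\|\le\rho$. If $\nu_j\ne0$, then $(\Pi c)_j$ is an endpoint of $\Theta_j$ and equals $y_j$. Hence $\langle\nu,\Pi c-y\rangle=0$.

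For a vertex $x$ of $C$ we have $\|c(x)-c(\xi)\|\le(1+hM)\rho$. So (5) gives

$$J(c(x),y)\le\tfrac12(2+hM)^2\rho^2\le(4+\alpha^2M^2)\rho^2.$$

With (4), this proves part i. From now on $hM\le1$, so $J_0:=J(c(x),y)\le\frac92\rho^2$.

**The reverse move.** Now take $c=c(x)$ and $\nu=c-\Pi c$. Put

$$p=\Pi c-x,\quad\eta=y-\Pi c,\quad\Delta=y-x=p+\eta,\quad\omega=\nabla U(y)-\nabla U(x).$$

Then $h\nabla U(x)=p+\nu$, $\langle\nu,p\rangle\ge0$ and $\langle\nu,\eta\rangle\le0$. Also $\|p\|\le h\Gamma$, $\|\eta\|\le3\rho$ and $h\|\omega\|\le\|\Delta\|$. We claim that

$$U(y)-U(x)\ge\langle\nabla U(y),\Delta\rangle+\frac{\|\omega\|^2}{2M}-\ell\|\Delta\|^2.$$

For concave $U$, this is the standard inequality for smooth convex functions applied to $-U$ (Nesterov, 2004, Theorem 2.1.5). Otherwise, it follows from the Taylor bound $-M\|\Delta\|^2/2$ and from $\|\omega\|\le M\|\Delta\|$.

By (5), $J(c(y),x)\le\frac12\|2p+\eta+h\omega\|^2+\langle\nu,p\rangle$. Let $\Sigma=\alpha(U(y)-U(x))-J(c(y),x)$. Substituting $\alpha\nabla U(y)=(p+\nu+h\omega)/\beta$ and expanding,

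$$\begin{aligned}\Sigma\ge{}&-\alpha\ell\|\Delta\|^2-(2-\beta^{-1})\langle p,\Delta+h\omega\rangle\\&+(\beta^{-1}-1)\langle\nu,p\rangle+\beta^{-1}\langle\nu,\eta\rangle-\tfrac12\|\eta\|^2\\&+\Big(\frac\alpha{2M}-\frac{h^2}2\Big)\|\omega\|^2+\alpha(1-\beta)\langle\omega,\eta\rangle.\end{aligned}$$

The second line is at least $2\langle\nu,\eta\rangle-\frac12\|\eta\|^2$. Since $h^2\le\alpha\beta/M$, the third line is at least

$$\alpha(1-\beta)\Big(\frac{\|\omega\|^2}{2M}+\langle\omega,\eta\rangle\Big)\ge-\frac{\alpha(1-\beta)M}2\|\eta\|^2\ge-\tfrac12\|\eta\|^2.$$

These two lines therefore sum to at least $-2J_0\ge-9\rho^2$. In the first line, use $|\langle p,\Delta+h\omega\rangle|\le2h\Gamma\|\Delta\|$ and $\|\Delta\|\le h\Gamma+3\rho$. We obtain $\Sigma\ge-\alpha\Lambda$.

By (4), both $Q(x,y)$ and $\pi(y)Q(y,x)/\pi(x)$ are at least $V(\alpha)^{-1}e^{-\Lambda}$. Now (3) proves part ii. ∎

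### A.3 Proof of Theorem 5.6

Put $W=(1+6/\sqrt m)^d$. Since $\alpha_k\le2/M\le4/m$, we have $V(\alpha_k)\le V(4/m)\le W$. Using the points $y_C$ of step $k$, define

$$\mathcal D_C=\sum_{u\in C\cap\Theta}\pi(u)\big(f_k(u)-f_{k-1}(y_C)\big)^2.$$

Each $u$ lies in at most $2^d$ cells, so Lemma 5.5(ii) gives

$$\sum_C\mathcal D_C\le2^dWe^{\Lambda_k}\mathcal L(f).\tag{6}$$

Let $z^*$ maximize $U$ on $K$, and fix $x\in\Theta$ with $x\neq z^*$. Cut the segment from $x$ to $z^*$ wherever a nonconstant coordinate $j$ takes a value in $\Theta_j$. This gives points $x=z_0,\dots,z_L=z^*$, and the pieces $[z_l,z_{l+1}]$ lie in distinct cells $C_l$.

Put $r_l=\|z_l-x\|$. For $l<L$, unit separation gives $l\le\|z_l-x\|_1\le\sqrt d\,r_l$. Hence

$$\sum_{l<L}e^{-mr_l^2/4}\le1+2\sqrt{d/m}\le W.$$

Along the segment $U$ is increasing and strongly concave, so $U(z_{l+1})\ge U(z_l)\ge U(x)+mr_l^2/2$. Both $[z_l]$ and $[z_{l+1}]$ are vertices of $C_l$. Lemma A.1 now gives

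$$\pi(x)\big(f_k([z_l])-f_k([z_{l+1}])\big)^2\le2e^{M\rho^2/2-mr_l^2/2}\mathcal D_{C_l}.$$

Let $\xi_C$ denote the center of $C$, so that $r_l^2\ge\frac12\|x-\xi_{C_l}\|^2-\rho^2$. By Cauchy–Schwarz with weights $e^{-mr_l^2/4}$,

$$\pi(x)\big(f_k(x)-f_k([z^*])\big)^2\le2We^{M\rho^2}\sum_Ce^{-m\|x-\xi_C\|^2/8}\mathcal D_C.$$

Summing over $x$ and using (6), we get $\mathrm{Var}_\pi f_k\le2^{d+1}W^3e^{M\rho^2+\Lambda_k}\mathcal L(f)$. Lemma 4.1(i) gives the first bound. If $\beta_k=\frac12$, then $\Lambda_k=9\rho^2/\alpha_k$ and $M\le2/\alpha_k$, which gives the second. ∎

### A.4 Proof of Proposition 5.7

Fix a step $i$. By smoothness and strong concavity,

$$-\tfrac12(\alpha_i^{-1}-\beta_im)D^2\le\phi_x(y)-\beta_i\big(U(y)-U(x)\big)\le0.$$

Expanding $U$ at a point attaining $g_0$ shows that $\max_\Theta U-\min_\Theta U\le g_0D+MD^2/2$. So the oscillation of $\phi_x-U$ on $\Theta$ is at most $\log(1/\epsilon_i)$. It follows that $Q_i(x,y)\ge\epsilon_i\pi(y)$ for all $x,y$. By (3), $P_i(x,y)\ge\epsilon_i\pi(y)$, so step $i$ contracts total variation by the factor $1-\epsilon_i$. ∎

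### A.5 Proof of Theorem 5.8

**Part i.** Let $a^*$ maximize $U$ on $\Theta$. From any $x$, repeatedly move to a neighbor of larger energy until reaching a discrete mode $a$. For neighbors $u,u'$ we have $\|u'-c(u)\|\le2\rho+\alpha_k\Gamma$ at step $k$. So (2) gives

$$Q_k(u,u')\ge|\Theta|^{-1}e^{-4\rho^2/\alpha_k-\alpha_k\Gamma^2}.$$

For a discrete mode $a$ and any $y\in\Theta$, (2) also gives

$$Q_i(a,a)\ge|\Theta|^{-1}e^{-GD}\ \text{ for all }i,\qquad Q_{i^*}(a,y)\ge|\Theta|^{-1}e^{-GD-D^2/(2\alpha_{\max})}.$$

Build a path in $\mathcal G$ as follows. Start at $(x,k)$ and follow the ascent, alternating between layers $k$ and $k-1$. Then stay at $a$ while moving to layer $i^*$. Finally, cross to the root $(a^*,i^*-1)$.

Every state on this path has probability at least $\pi(x)$. Since $a^*$ is also a discrete mode, the proposal bounds hold in both directions on every edge. Now apply (3) and Lemma 4.1(ii).

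**Part ii.** For a Gaussian mixture, $U+\frac M2\|\cdot\|^2$ is a log-sum-exp of affine functions, and $\nabla U(x)=M(\bar\mu(x)-x)$ for some $\bar\mu(x)\in K$. So in both cases $U+\frac M2\|\cdot\|^2$ is convex and Assumption 5.3 holds.

Let $a$ be a discrete mode with $\partial_jU(a)\ne0$. By confinement, $a$ has a neighbor $a'$ along coordinate $j$ in the direction of $\partial_jU(a)$, at some distance $\delta\le\delta_j$. Then

$$0\ge U(a')-U(a)\ge|\partial_jU(a)|\,\delta-M\delta^2/2.$$

So $|\partial_jU(a)|\le M\delta_j/2$, and $G\le M\rho$. In the smooth case $\Gamma\le G+MD\le2MD$, and for a mixture $\Gamma\le MD$. Substituting in part i gives the bound on the grid. ∎

### A.6 Proof of Theorem 5.9

Put $H=4D^2/(m\alpha_{\max}^2)$. We use throughout that $M\rho^2\le\Lambda_k$ and that $9\rho^2/\alpha_i\le\Lambda_k$ for every $i$.

Let $\mu^*$ maximize $U$ on $K$. Fix $x_0\in\Theta$, and delete from $\mathcal G$ all edges of weight below $e^{-6E}\pi(x_0)$. Since $(s+1)|\Theta|^2\le e^E$, by Lemma 4.1(ii) it suffices to show that $(x_0,k)$ remains connected to $([\mu^*],k)$.

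Lemmas A.1 and 5.5(ii) give the following fact.

> $(\ast)$ If $S\subset K$ is connected and $U\ge U(x_0)-E$ on $[S]$, then $[S]\times\{k\}$ lies in a single component.

**Step 1: finding a high mode in the component.** Let $\mathcal C$ be the component of $(x_0,k)$. Let $x_1$ maximize $U$ over $\{x:(x,k)\in\mathcal C\}$. Let $S$ be the connected component of $x_1$ in $\{z\in K:U(z)\ge U(x_1)-M\rho^2/2\}$, and let $\mu$ maximize $U$ on the compact set $S$.

Since $U(\mu)\ge U(x_1)$, the set $S$ contains a neighborhood of $\mu$ in $K$. So $\mu$ is a local maximizer. By $(\ast)$, $([\mu],k)\in\mathcal C$. We claim that

$$U(y)\le U(\mu)+E\quad\text{for all }(y,i)\in\mathcal C.\tag{7}$$

If not, then $\pi(y)>s|\Theta|^2\pi(x_1)$ for some $(y,i)\in\mathcal C$. Walk from $(y,i)$ to layer $k$ using the kernels between these layers. This makes sense in either direction, because each $w_l$ is symmetric. The law of the walk stays below $\pi/\pi(y)$, so an edge of weight $w$ is used with probability at most $w/\pi(y)$.

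There are $s|\Theta|^2$ edges, so with positive probability the walk uses only weights exceeding $\pi(x_1)$. It then ends at some $(y',k)\in\mathcal C$ with $\pi(y')>\pi(x_1)$. This contradicts the choice of $x_1$ and proves (7).

**Step 2: passing through the intermediate steps.** Define the convex set

$$S_\mu=\{z\in B_\mu:U(z)\ge U(\mu)-H/2\}.$$

On $[S_\mu]$ we have $U\ge U(\mu)-E\ge U(x_0)-E$. We show that $[S_\mu]\times\{i\}\subset\mathcal C$ for every $i$. For $i=k$ this is $(\ast)$. Assume it for a layer $i$, let $i'$ be an adjacent layer, and let $\alpha,Q,P,w$ refer to the step between them.

The point $\mu$ is interior, so $\nabla U(\mu)=0$ and $\|\nabla U([\mu])\|\le2M\rho$. By (2), $P([\mu],[\mu])\ge e^{-E}$. Hence $([\mu],i')\in\mathcal C$. Since $[S_\mu]$ is connected, it remains to connect $(x,i')$ to $(x',i')$ for neighbors $x,x'\in[S_\mu]$.

If $P(x,x)$ and $P(x',x')$ are both at least $e^{-E}$, then both vertices lie in $\mathcal C$. Otherwise, say $P(x,x)<e^{-E}$. Lemma 5.5(i) gives a point $y$ with $Q(x,y),Q(x',y)\ge2e^{-E}$. Rejected proposals stay at $x$, so $y\ne x$ and

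$$P(x,y)\ge Q(x,y)-P(x,x)\ge e^{-E}.$$

Thus $w(x,y)\ge e^{-2E}\pi(x_0)$, and both edges $(x,i)$–$(y,i')$ and $(x,i')$–$(y,i)$ are present. The first edge puts $(y,i')$ in $\mathcal C$. Then (7) gives $\pi(y)\le e^{2E}\pi(x)$, and so $Q(y,x)\ge w(x,y)/\pi(y)\ge e^{-3E}$.

By Assumption 5.4(b), the reflected point $x''=2x-x'$ lies in $K$. The function $\phi_y$ is quadratic, and Lemma A.1 applies to it with constant $1/\alpha$. Hence

$$\phi_y(x')+\phi_y(x'')\ge2\phi_y(x)-\frac{4\rho^2}\alpha,\qquad\phi_y(x'')\le\log\sum_{z\in\Theta}e^{\phi_y(z)}+\frac{\rho^2}{2\alpha}.$$

It follows that $Q(y,x')\ge e^{-E}Q(y,x)^2$, and therefore

$$\pi(y)Q(y,x')\ge e^{-E}\,w(x,y)\,Q(y,x)\ge e^{-6E}\pi(x_0).$$

Also $\pi(x')Q(x',y)\ge e^{-2E}\pi(x_0)$. By (3), the edge $(y,i)$–$(x',i')$ is present. So $(x,i')$ and $(x',i')$ are connected through $(y,i)$, which completes the induction.

The same argument applies to $\mu^*$ and the component of $([\mu^*],k)$, for which (7) is trivial.

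**Step 3: the jump.** Let $h=\alpha_{\max}\beta_{i^*}$ and $v=(\mu^*-\mu)/h$. Then $1/h\le\lambda$, $hM\ge hm\ge2$ and $\|v\|^2/m\le H$. By Assumption 5.4(c), there are $\xi\in B_\mu$ and $\xi^*\in B_{\mu^*}$ with $\nabla U(\xi)=v$ and $\nabla U(\xi^*)=-v$.

Strong concavity gives $\|\xi-\mu\|\le\|v\|/m$ and $U(\xi)\ge U(\mu)-\|v\|^2/(2m)$. So $\xi\in S_\mu$, and likewise $\xi^*\in S_{\mu^*}$. Put $a=[\xi]$ and $b=[\xi^*]$. At step $i^*$,

$$b-c(a)=(b-\mu^*)-(a-\mu)-h\big(\nabla U(a)-v\big).$$

Its norm is at most $2\|v\|/m+4\rho+2hM\rho\le2\|v\|/m+4hM\rho$. Therefore

$$\frac{\|b-c(a)\|^2}{2\alpha_{\max}}\le\frac{4\|v\|^2}{hm^2}+16hM^2\rho^2\le2H+16\alpha_{\max}M^2\rho^2.$$

By (2), $Q_{i^*}(a,b)\ge e^{-4E}$, and the same argument bounds $Q_{i^*}(b,a)$. So $w_{i^*}(a,b)\ge e^{-5E}\pi(x_0)$. By Step 2, this edge joins $\mathcal C$ to the component of $([\mu^*],k)$, as required.

Finally, $\nabla U(\mu^*)=0$ gives $\Gamma\le MD$. With the stated parameters on the grid, the last three terms of $E$ are at most $\frac{25}4$, $1$ and $4\kappa$ times $MdN^{2/3}$. ∎

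## Appendix B: Proof of Theorem 5.10

### B.1 Bottlenecks

Put $F_i=Zw_i$. If $\pi(A)\le\frac12$, then

$$T_{\rm mix}\ge\frac{\sum_{x\in A}e^{U(x)}}{4\max_i\sum_{x\in A,\,y\notin A}F_i(x,y)}.\tag{8}$$

To see this, start the chain from $\pi(\cdot\mid A)$. Its law stays below $\pi/\pi(A)$, so step $i$ exits $A$ with probability at most $\sum_{x\in A,y\notin A}w_i(x,y)/\pi(A)$. At time $T_{\rm mix}$, the chain is outside $A$ with probability at least $1/4$.

Let $\mathbf u=\mathbf 1/\sqrt d$. Each example below has a center $o$, and we put $t(x)=\langle x-o,\mathbf u\rangle$. Unless stated otherwise, $A$ is the less probable of $\{t<0\}$ and $\{t\ge0\}$. Since $F_i$ is symmetric, it suffices to bound it on *crossing pairs* $(x,y)$, meaning $t(x)<0\le t(y)$. For a given step we write $\tau=\alpha\beta M$, so that $1/\alpha\ge M/(2\tau)$.

In parts i–iii we take $N$ large. We may also assume that $MN^2/\log N$ exceeds any fixed constant, since otherwise $T_\gamma\le1$ for small enough $c_0$.

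### B.2 Proof of Part i

**The energies.** Put $o=(\frac N2+\frac14)\mathbf 1$, $R=D/4$, $\mu_\pm=o\pm R\mathbf u$ and $r(x)=\min_\pm\|x-\mu_\pm\|$. Define

$$U_0(x)=-\frac M2r(x)^2+M\Big(\frac R2-|t(x)|\Big)_+^2.$$

Then $\nabla U_0(x)=M(o+\theta\mathbf u-x)$, where $\theta$ is $2t(x)$ truncated to $[-R,R]$. This gradient is $M$-Lipschitz and points toward an interior point of $K$, so Assumptions 5.1 and 5.3 hold.

The critical points are $o$ and $\mu_\pm$, and only $\mu_\pm$ are local maximizers on $K$. Assumption 5.4 holds with $B_{\mu_\pm}=\mu_\pm+[-N/8,N/8]^d$, $m=M$ and $\lambda=M/8$.

Both $U=U_0$ and the mixture $U=\log\sum_\pm e^{-M\|x-\mu_\pm\|^2/2}$ have the following two properties, which are all we use.

- **(P1)** $-\frac M2r(x)^2\le U(x)\le1-\frac M8r(x)^2$.
- **(P2)** If $\|x-\mu_\pm\|\le R/2$, then $\|\nabla U(x)-M(\mu_\pm-x)\|_\infty\le M/8$.

For $U_0$, (P1) follows from $(R/2-|t|)_+\le r/2$, and the error in (P2) is zero. For the mixture, (P1) is immediate. In (P2) the far component has relative weight at most $e^{-MR^2}$, so the error is at most $\frac12MNe^{-MN^2/16}\le M/8$.

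By (P1), each side of the cut contains a grid point with $U\ge-Md/8$.

**Good coordinates.** Let $1\le L\le N/16$ and let $(x,y)$ be a crossing pair. If $r(x)^2$ or $r(y)^2$ exceeds $dL^2/4$, then (P1) gives

$$F(x,y)\le e^{1-MdL^2/32}.\tag{9}$$

Otherwise call the pair *heavy*. For a heavy pair, (P2) applies to both points. At least $d/2$ coordinates are *good*, meaning that $|x_j-\mu_{-,j}|\le L$ and $|y_j-\mu_{+,j}|\le L$. In a good coordinate, $x_j,y_j\in[N/8,7N/8]$ and $y_j-x_j\ge3N/8$.

Suppose that $j$ is good and $|y_j-c_j(x)|\ge b\ge1$. Moving $y_j$ toward $c_j(x)$ by $l=\lfloor\min\{b,N/8\}\rfloor$ stays in $\{0,\dots,N\}$ and lowers the squared distance by at least $lb$. Hence

$$Q^j(x,y_j)\le e^{-lb/(2\alpha)}\le\exp\Big\{-\frac{Mb\min\{b,N/8\}}{8\tau}\Big\}.\tag{10}$$

The same holds with $x$ and $y$ exchanged.

**Small steps.** Let $\tau\le N/(8L)$. In a good coordinate, (P2) gives $|c_j(x)-x_j|\le2\tau L\le N/4$. So (10) applies with $b=N/8$, and

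$$Q(x,y)\le e^{-MdNL/128}\le e^{-MdL^2/32}.$$

Since $U\le1$, the bound (9) holds for all crossing pairs. Taking $L=N/2048$ and applying (8) proves $T_{\rm mix}\ge T_2$ when every step has $\tau\le256$.

**Arbitrary steps.** Take $L=N^{1/3}/8$. The previous paragraph gives (9) when $\tau\le N^{2/3}$. Now let $\tau>N^{2/3}$, and consider a good coordinate of a heavy pair. We have

$$(c_j(x)-y_j)+(c_j(y)-x_j)=h\big(\partial_jU(x)+\partial_jU(y)\big).$$

By (P2), the sum of derivatives is within $M/4$ of $M(N+\frac12-x_j-y_j)$. Since $x_j$ and $y_j$ are integers, that sum has absolute value at least $M/4$. So one of the two terms on the left has absolute value at least $\tau/8$. By (10),

$$Q^j(x,y_j)\,Q^j(y,x_j)\le e^{-MN^{2/3}/512}.$$

Therefore $F(x,y)\le e\sqrt{Q(x,y)Q(y,x)}\le e^{1-MdN^{2/3}/2048}$, which is (9) again. Now (8) gives $T_{\rm mix}\ge T_{2/3}$ for every schedule.

**A large constant step.** Let $\tau>256$. Choose a grid point $x=\mu_+-b\mathbf 1$ with $b\in[N/64,N/32]$. By (P1),

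$$-MdN^2/2048\le U(x)\le-Md/8,$$

so $\pi(x)\le\frac12$. By (P2), $\partial_jU(x)\ge MN/128$. Every partial derivative of $\phi_x$ on $K$ is thus at least $\beta MN(\frac1{128}-\frac1\tau)\ge MN/512$. Taking $z=N\mathbf 1$ in (2),

$$Q(x,y)\le\exp\Big\{-\frac{MN}{512}\sum_j(N-y_j)\Big\}.$$

If $\sum_j(N-y_j)\ge dN/16$, this is at most $e^{-MdN^2/8192}$. Otherwise $r(y)\ge\sqrt dN/8$, and (P1) gives $\pi(y)/\pi(x)\le e^{1-3MdN^2/2048}$. In both cases, $P(x,y)\le e^{1-MdN^2/8192}$ for $y\ne x$. Applying (8) with $A=\{x\}$ gives $T_{\rm mix}\ge T_2$. ∎

### B.3 Proof of Part ii

Let $\psi$ be the piecewise cubic Hermite interpolant that vanishes at $0,\dots,N$, has slope $M/12$ at $0,\dots,N-1$, and has slope $0$ at $N$. Extend it linearly outside $[0,N]$. On a unit interval with end slopes $a,b$, its second derivative is $a(6z-4)+b(6z-2)$ for $z\in[0,1]$. So $\psi'$ is $M/2$-Lipschitz. The energy

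$$U(x)=\frac{U_0(x)}{100N}+\sum_j\psi(x_j)$$

therefore satisfies Assumptions 5.1 and 5.3.

On the grid, $U\le-Mr^2/(800N)$, and each side of the cut contains a point with $U\ge-Md/8$. Take $L=N/16$. A crossing pair that is not heavy has $F(x,y)\le e^{-MdN/819200}$.

For a good coordinate of a heavy pair, we have $y_j<N$. Since $|\partial_jU_0|\le MN$ on $K$, it follows that $\partial_jU(y)\ge M/12-M/100\ge M/14$. Comparing the proposal of $x_j$ with that of $y_j$,

$$Q^j(y,x_j)\le e^{\beta\,\partial_jU(y)(x_j-y_j)}\le e^{-3MN/224}.$$

So $F(x,y)\le e^{-3MdN/448}$, and (8) gives $T_{\rm mix}\ge T_1$. ∎

### B.4 Proof of Part iii

Take $o=\frac N2\mathbf 1$ and $U=\frac M2t^2$. For a crossing pair, $\phi_x(y)\le\beta Mt(x)(t(y)-t(x))\le-U(x)$. So (2) with $z=x$ gives $F(x,y)\le1$. Each side of the cut contains a corner with $U=MdN^2/8$. Now apply (8). ∎

### B.5 Proof of Part iv

Take $o=\frac12\mathbf 1$ and $U=-\frac M2\|x-o\|^2+\frac M4t^2$. This energy is $M$-smooth and $M/2$-strongly concave. For $\tau\le1$ and a crossing pair,

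$$\phi_x(y)+\phi_y(x)\le-\frac{\beta M}2\big(t(y)-t(x)\big)^2\le-\frac M4\big(t(x)^2+t(y)^2\big).$$

Bound the minimum in (3) by the geometric mean, and use $Q(x,y)\le e^{\phi_x(y)}$. This gives

$$F(x,y)\le\exp\Big\{-\frac M4\big(\|x-o\|^2+\|y-o\|^2\big)\Big\}.$$

The sum over crossing pairs is at most

$$\Big(\sum_{n\ge0}e^{-M(n-1/2)^2/4}\Big)^{2d}\le\big(3e^{-M/16}\big)^{2d}.$$

The points $\mathbf 0$ and $\mathbf 1$ lie on opposite sides of the cut, and both have $U=-Md/16$. By (8), $T_{\rm mix}\ge\frac14(e^{M/16}/9)^d\ge\frac14e^{Md/32}$ for $M\ge72$. ∎
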